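\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{An exact test for gene (G)-environment (E) additive interaction in case-control studies with unknown disease prevalence and unknown exposure distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive gene-environment interaction concerns absolute risks, which a case-control study does not measure. Tchetgen Tchetgen, Shi, Sofer and Wong characterized its absence by an infinite family of moment conditions that need no outcome model. These conditions involve the population distribution of the exposures, so their use requires a rare disease or known sampling fractions. We show that under G-E independence the whole family can be replaced by one observable condition. Among two cases and two controls with the same covariates, a certain event has probability exactly $1/3$ if there is no additive interaction, and a larger probability otherwise. The resulting binomial test is exact at every sample size and consistent against every alternative. It allows discrete or continuous exposures and any prevalence, and it uses no model for the outcome or the exposures. For unmatched studies with $d$ continuous covariates and exposure distributions of smoothness $s$, we give a test that is valid in finite samples for every outcome regression. It detects smooth interactions of size $n^{-1/4}$ when $s\ge d/4$, and neither this rate nor this threshold can be improved. Without covariates, we also determine how the optimal rate depends on prior bounds for the prevalence.
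\end{abstract}

\section{Introduction}

Whether a genetic factor (G) and an environmental factor (E) add their effects on disease risk is a basic question in genetic epidemiology, and it is often put to case-control data. The usual tests are based on the relative excess risk due to interaction (RERI), with odds ratios standing in for risk ratios. Versions that exploit G-E independence were developed in \cite{han,liu,roche}. Tchetgen Tchetgen, Shi, Sofer and Wong \cite{tssw} removed the outcome model on which these tests rest. Their main result (Lemma 1 there), which is related to the prospective theory of \cite{vans}, expresses the null hypothesis through moment conditions among cases. The lemma holds at any prevalence, but its moments are centered at the population distribution of the exposures. To obtain a test, they estimate that distribution from controls, assuming a rare disease, or by weighting with known sampling fractions. The methods of \cite{stalder,wang} leave the exposure distributions unspecified, but use a logistic outcome model and a known or negligible prevalence.

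It is known that independence carries information about an unknown sampling weight. This was shown for logistic models in \cite{cc} and for discrete selection models in \cite{ed}. Lopez, Milhaud and Vandekerkhove \cite{lmv} recently used the fact that dependence in a two-component mixture is quadratic in the mixing weight. Their estimation theory requires a simple root of that quadratic. As we shall see, absence of additive interaction is precisely the case of a double root, so the usual plug-in argument is unavailable under the null.

In this paper we eliminate the prevalence and the exposure distributions together. Theorem 1, our main result, shows that the squared norm of the moments in \cite{tssw} is proportional to an observable probability minus $1/3$. To our knowledge, this gives the first exact distribution-free case-control test of additive interaction. Theorem 2 treats unmatched studies with continuous covariates, and Theorem 3 shows that the detection rates are optimal. Proofs are in the Appendix.

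\section{An observable characterization of no additive interaction}

Let $D$ be disease status, $A_1,A_2$ the exposures and $X$ the covariates. Unmarked probabilities and expectations refer to the population. Write $\mu(a_1,a_2,x)=\Pr(D=1|a_1,a_2,x)$, $\pi=\Pr(D=1)$ and $\pi(x)=\Pr(D=1|x)$, and assume $0<\pi(x)<1$. The null hypothesis is
\[
H_0:\quad \mu(A_1,A_2,X)=u(A_1,X)+v(A_2,X)\ \text{ almost surely, for some } u,v.
\]
Unless stated otherwise, $A_1$ and $A_2$ are independent given $X$ in the population. Then $H_0$ says that
\[
\beta=\mu-\E(\mu|A_1,X)-\E(\mu|A_2,X)+\pi(X)
\]
vanishes almost surely. In this setting, Lemma 1 of \cite{tssw} states that $H_0$ is equivalent to $\E\{W(g)|D=1,x\}=0$ for all $x$ and all $g(A_1,A_2,X)$, where
\begin{equation}\label{W}
W(g)=\{g-\E(g|A_1,X)-\E(g|A_2,X)+\E(g|X)\}D .
\end{equation}
The three expectations in (\ref{W}) are the population quantities we wish to avoid.

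\subsection{Binary exposures}

A \emph{quartet} consists of two cases and two controls, sampled independently at the same value $x$. Four subjects can be split into two pairs in three ways, $12|34$, $13|24$ and $14|23$, which we call \emph{pairings}. Disease status defines a pairing $\tau_0$.

Let $A_1,A_2\in\{0,1\}$, and suppress $x$. Call a quartet \emph{informative} if each exposure is present in exactly two of its members. The exposures then define pairings $\tau_1$ and $\tau_2$. An informative quartet is \emph{concordant} if $\tau_0,\tau_1,\tau_2$ are all equal or all different, and \emph{discordant} otherwise. Put
\[
\beta_3=\mu(1,1)-\mu(1,0)-\mu(0,1)+\mu(0,0),\qquad
\theta=\frac{\beta_3\operatorname{Var}(A_1)\operatorname{Var}(A_2)}{\pi(1-\pi)} .
\]

\noindent\textbf{Result 1.} \textit{For every prevalence and all nondegenerate exposure frequencies,}
\[
2\Pr(\text{concordant})-\Pr(\text{discordant})=2\theta^2 .
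\]
\textit{Thus, under $H_0$, the number of concordant quartets is Binomial$(N,1/3)$ given the number $N$ of informative ones. This holds even if all parameters vary between the independent quartets.}

\medskip
The test that counts concordant quartets is an analog, for additive interaction, of McNemar's test \cite{mcn}. For example, take the additive risks $0.1,0.3,0.4,0.6$. Enumeration gives concordant and discordant probabilities proportional to $0.6776$ and $1.3552$.

To see why the prevalence can be eliminated, let $P_1$ and $P_0$ be the exposure laws of cases and controls. Let $\Lambda(t)$ be the covariance of $A_1$ and $A_2$ under $P_t=tP_1+(1-t)P_0$, and let $\Delta_j=\E(A_j|D=1)-\E(A_j|D=0)$. The population law is $P_\pi$, and $P_t=P_\pi+(t-\pi)(P_1-P_0)$. Under $P_t$, therefore, $(A_1-\E A_1)(A_2-\E A_2)$ has mean $(t-\pi)\theta$ and $A_j-\E A_j$ has mean $(t-\pi)\Delta_j$. Hence
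\begin{equation}\label{quad}
\Lambda(t)=(t-\pi)\theta-(t-\pi)^2\Delta_1\Delta_2 .
\end{equation}
The polynomial $\Lambda$ is observable, and its discriminant is $\theta^2$ wherever the root $\pi$ lies.

This discriminant is classical: it is Cayley's hyperdeterminant of the $2\times2\times2$ table. Its value here can also be deduced from the cumulant formula of Sturmfels and Zwiernik \cite{sz}. Result 1 turns it into an exact sampling law, and that law extends to arbitrary exposures.

\subsection{Failure of the rare disease approximation}

Suppose the exposures are centered at their control means and their product is averaged over cases, as in \cite{tssw}. By (\ref{quad}), this average converges to
\[
\Lambda(1)+\Delta_1\Delta_2=(1-\pi)\theta+\pi(2-\pi)\Delta_1\Delta_2 .
\]
The second term is small for a rare disease. However, if $\pi$ is fixed and both exposures have main effects, it makes the type 1 error rate tend to one as the sample grows.

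\section{More general exposures}

A \emph{pairing rule} assigns to four values $a^1,\dots,a^4$ of an exposure a probability distribution $p(\cdot|a^1,\dots,a^4)$ on the three pairings. We require that relabeling the subjects relabels the pairings in the same way. For a scalar exposure, one rule pairs the two smallest values, breaking ties at random. Given a quartet, draw $\tau_1$ and $\tau_2$ independently from rules for $A_1$ and $A_2$, and set
\[
T=I(\tau_0,\tau_1,\tau_2\text{ are all equal or all different}).
\]

A particular rule gives power against all alternatives. If $A_j$ has countably many levels, let $k_j(a,a')=I(a=a')$. If it is a Euclidean vector, let $k_j(a,a')=\exp(-|a-a'|)$. Writing $k^{il}=k_j(a^i,a^l)$, the \emph{kernel rule} is
\begin{equation}\label{rule}
p(12|34)=\frac13+\frac{2k^{12}+2k^{34}-k^{13}-k^{24}-k^{14}-k^{23}}{6},
\end{equation}
and symmetrically for the other pairings. These three numbers sum to one. They are nonnegative because $k_j\ge0$ and $1-k_j$ is a metric, so that $k^{13}+k^{23}-k^{12}\le1$ and $k^{14}+k^{24}-k^{12}\le1$.

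Write $k_j(a,a')=\langle\xi_j(a),\xi_j(a')\rangle$, with $\xi_j$ valued in a separable Hilbert space. For a discrete exposure, $\xi_j$ is the vector of level indicators. Abbreviate $\xi_j=\xi_j(A_j)$, and put $m_j(x)=\E(\xi_j|x)$ and $V=\{\xi_1-m_1(X)\}\otimes\{\xi_2-m_2(X)\}$. We measure interaction by
\begin{equation}\label{Gamma}
\Gamma(x)=\E(V|D=1,x)-\E(V|D=0,x)=\frac{\E(\beta\,\xi_1\otimes\xi_2|x)}{\pi(x)\{1-\pi(x)\}} .
\end{equation}
This collects the moments (\ref{W}), since $\E\{W(\xi_1\otimes\xi_2)|D=1,x\}=\{1-\pi(x)\}\Gamma(x)$. Like RERI, it is relative to the level of risk and does not vanish merely because the disease is rare. For binary exposures, $\|\Gamma\|=2|\theta|$.

\medskip
\noindent\textbf{Theorem 1.} \textit{Place no restriction on the prevalence or on the distribution of either exposure given $X$.}

\textit{(a) Under $H_0$, for any pairing rules, $T$ is Bernoulli$(1/3)$ given $X$, the unordered values of $A_1$ and the unordered values of $A_2$ in the quartet.}

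\textit{(b) For the kernel rule and any $\mu$,}
\[
\Pr(T=1|x)=\frac13+\frac16\|\Gamma(x)\|^2 .
\]
\textit{If the matching value $x$ is drawn from the covariate distribution of cases, then}
\[
H_0\quad\Longleftrightarrow\quad\Pr(T=1)=1/3 .
\]

\textit{(c) Suppose instead that the exposures are dependent, with joint law given $x$ proportional to $OR(a_1,a_2;x)\,dF_1(a_1|x)\,dF_2(a_2|x)$. Here the odds ratio function $OR>0$ is known and the probability laws $F_1,F_2$ are unknown. Let $R$ be the product of $1/OR$ over the quartet. For the kernel rule, $\E\{R(T-1/3)|x\}\ge0$, with equality for almost all $x$ if and only if $H_0$ holds.}

\medskip
Part (c) is the dependent setting of Lemma 1 of \cite{tssw}, with both baseline distributions eliminated. The numerator of (\ref{Gamma}) is a kernel Lancaster interaction, studied under prospective sampling in \cite{sgb}. Splits of four observations into pairs also underlie the independence test of \cite{bd}.

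Now take $N$ independent quartets at $x_1,\dots,x_N$. Reject $H_0$ if the upper-tail Binomial$(N,1/3)$ p-value of $\sum_iT_i$ is at most $\alpha$. By (a), the null distribution is exact. With the kernel rule, (b) shows that $\sum_iT_i$ is stochastically larger under any alternative. Two applications of Hoeffding's inequality give power at least $1-\delta$ whenever
\begin{equation}\label{power}
\frac1N\sum_{i=1}^N\|\Gamma(x_i)\|^2\ \ge\ \frac{6\{\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\delta)}\}}{\sqrt{2N}} .
\end{equation}
Interactions of opposite sign in different strata therefore do not cancel. The sampling fractions may depend on $x$ in any way, and each quartet may come from its own stratum.

Neither the size of the matched sets nor the restriction on G-E dependence can simply be dropped.

\medskip
\noindent\textbf{Result 2.} \textit{Let the exposures be binary and the prevalence unknown.}

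\textit{(a) Suppose each stratum contributes one case and any number of controls. There is an alternative, identical in all strata, against which every level-$\alpha$ test has power at most $\alpha$, however many strata are sampled. The same holds with cases and controls interchanged.}

\textit{(b) If G-E dependence is unrestricted, the exposure laws of cases and controls do not determine whether $H_0$ holds.}

\section{Adjusting for continuous covariates}

Consider now an unmatched study of $n$ cases and $n$ controls with $X\in[0,1]^d$, where exact quartets need not exist. By tossing $n$ fair coins to choose between the two lists, we obtain $n$ independent observations from $P^*$, the equal mixture of cases and controls. Write $\E^*$ for its expectation and $e(x)=P^*(D=1|x)$.

Let $s>0$ and $\ell=\lceil s\rceil-1$. The H\"older ball $\HH(s,L)$ consists of the scalar or Hilbert-valued functions whose partial derivatives of order at most $\ell$ have norm at most $L$, and whose derivatives of order $\ell$ satisfy $\|\partial f(x)-\partial f(y)\|\le L|x-y|_\infty^{s-\ell}$. We use two conditions.

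\begin{itemize}
\item[(S1)] The functions $m_1$, $m_2$ and $m_1\otimes m_2$ belong to $\HH(s,L)$.
\item[(S2)] Under $P^*$, $X$ has a density bounded below by $\eta>0$, and $\eta\le e\le1-\eta$. The function $e$ belongs to $\HH(s,L)$, as do the regressions of $\xi_1$, $\xi_2$ and $\xi_1\otimes\xi_2$ on $X$ among cases and among controls.
\end{itemize}

Validity requires only (S1), which says nothing about the outcome. Logistic, Poisson and normal linear exposure models, of the kind used in \cite{tssw}, satisfy it for every $s$ with a suitable $L$.

Divide $[0,1]^d$ into cubic cells of side $h=1/\lfloor n^{1/d}\rfloor$, and let $q=\binom{d+\ell}{d}+1$. For a group of $q$ subjects in one cell, choose $\gamma_1,\dots,\gamma_q$ as a fixed measurable function of their covariates such that
\[
\sum_i\gamma_i^2=1,\qquad \sum_i\gamma_if(X_i)=0\ \text{ for all polynomials $f$ of degree at most }\ell .
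\]
This is possible because $q$ exceeds the dimension of the polynomial space. Such contrasts are familiar from variance estimation \cite{gasser}. Taylor's theorem gives
\begin{equation}\label{eps}
\Big\|\sum_i\gamma_if(X_i)\Big\|\le\varepsilon:=\sqrt q\,d^{\ell}Lh^s\qquad\text{for } f\in\HH(s,L).
\end{equation}
Let $\omega_t(D)=tD+(1-t)(1-D)$ and $Z_{il}=(\xi_{1,i}-\xi_{1,l})\otimes(\xi_{2,i}-\xi_{2,l})$, where $\xi_{j,i}$ is the value of $\xi_j$ for subject $i$. For $r=0,1,2$, define
\[
Y_r(t)=-\sum_{i<l}\gamma_i\gamma_l\,Z_{il}\,I(D_i+D_l=r)\prod_{p\ne i,l}\omega_t(D_p).
\]
Call a cell $B$ \emph{full} if it contains at least $2q$ subjects. In a full cell, compute $Y_r$ from the first $q$ subjects and $\widetilde Y_r$ from the next $q$, and put
\[
K_B(t)=\langle Y_1,\widetilde Y_1\rangle-2\langle Y_0,\widetilde Y_2\rangle-2\langle Y_2,\widetilde Y_0\rangle .
\]
This is a polynomial in $t$ that can be computed from kernel values. With $N$ full cells, reject $H_0$ if
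\begin{equation}\label{test}
\min_{0\le t\le1}\sum_{B\text{ full}}K_B(t)\ >\ 13qN\varepsilon^2+2q^2\sqrt{2N\log(1/\alpha)} .
\end{equation}
Write $\|\Gamma\|_2^2=\int\|\Gamma(x)\|^2dx$.

\medskip
\noindent\textbf{Theorem 2.} \textit{(a) Under $H_0$ and (S1), test (\ref{test}) rejects with probability at most $\alpha$. This holds for every $n$, every prevalence, every distribution of $X$ and every additive $\mu$.}

\textit{(b) For each $\delta>0$ there is a constant $C=C(s,d,L,\eta,\alpha,\delta)$ such that, under (S1) and (S2), its power is at least $1-\delta$ whenever}
\[
\|\Gamma\|_2\ge C\,(n^{-1/4}+n^{-s/d}).
\]

The constant does not depend on $\pi$, so rare and common diseases are covered together. For $s\ge d/4$, the rate is the same as with exact matching. This threshold also arises in the estimation of quadratic and conditional covariance functionals \cite{robins}.

\section{The cost of an unknown prevalence}

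We next show that the rate $n^{-1/4}$ is unavoidable, and determine how much prior information is needed to improve it. First suppose that there are no covariates and that we observe $n$ cases and $n$ controls. The prevalence is known to lie in a closed interval $\Pi\subset[0,1]$ of length $w$, with midpoint in $(0,1)$. Now let $\Delta_j=\E(\xi_j|D=1)-\E(\xi_j|D=0)$ and $M=\Delta_1\otimes\Delta_2$, and define
\[
r_n=n^{-1/2}+\min\big(w\|M\|,\ n^{-1/4}\|M\|^{1/2}\big).
\]

\noindent\textbf{Theorem 3.} \textit{Fix $\alpha,\delta\in(0,1)$. In (a) and (b), the constants $C,c>0$ depend only on $\alpha$ and $\delta$, and the level is taken over all null populations with $\pi\in\Pi$.}

\textit{(a) There is a test of level $\alpha$ whose power is at least $1-\delta$ whenever $\|\Gamma\|\ge Cr_n$, and also whenever $\inf_{\lambda\in\mathbb R}\|\Gamma-\lambda M\|\ge Cn^{-1/2}$.}

\textit{(b) For binary exposures, every $n$ and every prescribed value of $\|M\|$ in $(0,1/32]$, there is an alternative with $\pi\in\Pi$ and $\|\Gamma\|\ge cr_n$ against which every level-$\alpha$ test has power at most $\alpha+\delta$.}

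\textit{(c) In the setting of Theorem 2, take binary exposures, $L\ge1$ and $\eta\le1/2$. There is $c=c(s,d,\delta)>0$ such that every level-$\alpha$ test has power at most $\alpha+\delta$ against some alternative satisfying (S1), (S2) and}
\[
\|\Gamma\|_2\ge c\max\big(n^{-1/4},\,n^{-2s/(4s+d)}\big).
\]

Taking $w=1$ in (b) shows that the worst-case rate in (\ref{power}) is optimal. By (c) and Theorem 2, the rate $n^{-1/4}$ is attainable with continuous covariates if and only if $s\ge d/4$. With main effects of fixed size, uniform root-$n$ power requires $w=O(n^{-1/2})$. For $\Pi=[0,w]$, this quantifies how rare the disease must be known to be.

The loss is confined to one direction. We have $\Gamma=\lambda M$ exactly when $\beta$ is proportional to the product of the two centered main effects, which is Tukey's one degree of freedom for non-additivity \cite{tukey}. By (a), departures from that direction are detected at the root-$n$ rate. Fourth-root rates are also known in likelihood problems with singular information \cite{rot}.

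\section{Conclusion}

Under G-E independence, additivity of risks can be tested from case-control data alone. With matched quartets the test has an exact binomial distribution and needs no outcome model, exposure model or prevalence. With continuous covariates, smoothness of the exposure distributions is enough for validity.

There are several limitations. Theorem 1 recovers the magnitude of the interaction but not its sign, and the kernel rule is randomized. Test (\ref{test}) requires a known smoothness bound and uses conservative constants. Our optimality claims concern rates, and we have not studied power by simulation; when the disease is known to be very rare, the tests of \cite{tssw} may be much more powerful. Finally, for $s<d/4$ our upper and lower bounds differ, and the exact rate remains open.

\appendix
\section*{Appendix}

\paragraph{Proof of Theorem 1.}
Fix $x$ and suppress it. Draw four independent subjects from the population at $x$, and let $S$ be the event that exactly two are cases. Then $\Pr(S)=6\pi^2(1-\pi)^2$, and given $S$ the subjects form a quartet in random order. The order does not affect the joint law of $T$ and the unordered exposure values.

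Let $\chi(\tau',\tau)=I(\tau'=\tau)-1/3$. On $S$,
\[
T-\tfrac13=3\sum_\tau\chi(\tau_0,\tau)\chi(\tau_1,\tau)\chi(\tau_2,\tau),
\]
because the sum is $2/9$ if the three pairings are all equal or all different, and $-1/9$ otherwise.

Let $\mu_i$ be the risk of subject $i$. Given the exposures, the probability that $S$ occurs with $\tau_0=12|34$ is
\begin{align*}
&\mu_1\mu_2(1-\mu_3)(1-\mu_4)+(1-\mu_1)(1-\mu_2)\mu_3\mu_4\\
&\qquad=\mu_1\mu_2+\mu_3\mu_4-\sum_{i<l<p}\mu_i\mu_l\mu_p+2\mu_1\mu_2\mu_3\mu_4 .
\end{align*}
The last two terms are the same for all pairings, so they cancel against $\sum_{\tau'}\chi(\tau',\tau)=0$. Let $\tau^{il}$ be the pairing that joins $i$ and $l$, and let $\phi_j(\tau)=p_j(\tau|A_{j,1},\dots,A_{j,4})-1/3$, where $p_j$ is the rule for $A_j$. For any bounded function $\psi$ of the two unordered collections of exposure values, we obtain
\begin{equation}\label{master}
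\E\{\psi I(S)(T-\tfrac13)\}=3\sum_\tau\sum_{i<l}\chi(\tau^{il},\tau)\,\E\{\psi\,\mu_i\mu_l\,\phi_1(\tau)\phi_2(\tau)\}.
\end{equation}

We use the following cancellation. Suppose a bounded function $G$ of the exposures involves $A_j$ only through subject $i$. Then
\begin{equation}\label{cancel}
\E\{\psi\,G\,\phi_1(\tau)\phi_2(\tau)\}=0 .
\end{equation}
To see this, permute the $A_j$ values of the other three subjects cyclically, leaving the other exposure in place. By independence, this preserves the joint law of the eight exposure values. It also leaves $\psi$, $G$ and $\phi_{3-j}$ unchanged. The three cyclic permutations carry $\tau$ through all three pairings, so the resulting values of $\phi_j(\tau)$ sum to zero. This proves (\ref{cancel}).

(a) Under $H_0$, $\mu_i\mu_l=u_iu_l+u_iv_l+v_iu_l+v_iv_l$, where $u$ and $v$ may be taken bounded by Fubini's theorem. In each term, at least one exposure enters through at most one subject. So (\ref{master}) vanishes for all $\psi$, which proves (a).

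(b) Take $\psi=1$ and write $\mu=u+v+\beta$. By (\ref{cancel}), only the term $\beta_i\beta_l$ of $\mu_i\mu_l$ contributes to (\ref{master}). Rule (\ref{rule}) says that
\[
\phi_j(\tau)=\tfrac12\sum_{i<l}\chi(\tau^{il},\tau)\,k_j(A_{j,i},A_{j,l}).
\]
This is unchanged if a function $f(a)+f(a')$ is added to $k_j(a,a')$, since $\sum_{l\neq i}\chi(\tau^{il},\tau)=0$. We may therefore replace $k_j$ by $\bar k_j$, its version centered in each argument at the population law of $A_j$. It follows that
\[
\E\{\phi_j(\tau)|A_{j,i},A_{j,l}\}=\tfrac12\chi(\tau^{il},\tau)\,\bar k_j(A_{j,i},A_{j,l}).
\]
As $\beta$ integrates to zero in each argument,
\[
\E(\beta_i\beta_l\bar k_1\bar k_2)=\E(\beta_i\beta_lk_1k_2)=\|\E(\beta\,\xi_1\otimes\xi_2)\|^2=\pi^2(1-\pi)^2\|\Gamma\|^2,
\]
with the kernels evaluated at subjects $i$ and $l$. By independence of the exposures, (\ref{master}) equals
\[
\tfrac34\,\pi^2(1-\pi)^2\|\Gamma\|^2\sum_{i<l}\sum_\tau\chi(\tau^{il},\tau)^3=\pi^2(1-\pi)^2\|\Gamma\|^2,
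\]
since the double sum is $6\times2/9$. Dividing by $\Pr(S)$ gives the formula.

Next, $\Gamma=0$ forces the signed measure $\beta\,dF_1dF_2$ to vanish, where $F_j$ is the law of $A_j$. For discrete exposures this is immediate. For a Euclidean exposure, $\exp(-|a|)$ is the characteristic function of an everywhere positive Cauchy density. Thus $\Gamma=0$ makes the Fourier transform in the Euclidean coordinates vanish, at each level of any discrete exposure. Hence $\Gamma(x)=0$ if and only if $\beta=0$ almost surely at $x$. Since $\pi(x)>0$, the case and population laws of $X$ have the same null sets, and the equivalence follows.

(c) Consider the population with the same $\mu$ and exposure law $F_1\times F_2$. It has the same null sets as the actual population, so $H_0$ holds in both or in neither. Weighting the actual law of a case, or of a control, by $1/OR$ gives a finite positive multiple of the corresponding law in the new population. By (b),
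\[
\E\{R(T-1/3)|x\}=\tfrac16\,\E(R|x)\,\|\Gamma^\dagger(x)\|^2,
\]
where $\Gamma^\dagger$ is (\ref{Gamma}) for the new population. $\square$

\paragraph{Proof of Result 1.}
For a binary exposure, (\ref{rule}) selects the observed pairing if exactly two subjects are exposed, and is uniform otherwise. So $T$ has conditional mean $1/3$ in an uninformative quartet. Theorem 1(b) now gives
\[
\tfrac23\Pr(\text{concordant})-\tfrac13\Pr(\text{discordant})=\tfrac16\|\Gamma\|^2=\tfrac23\theta^2 .
\]
The binomial law follows by conditioning on which quartets are informative. $\square$

\paragraph{Proof of Result 2.}
Code the exposures as $\pm1$, which only rescales (\ref{quad}). Let
\[
P_0=\tfrac14\big(1+\tfrac1{16}a_1a_2\big),\qquad P_1^{\pm}=\tfrac14\big\{1\pm\tfrac12(a_1-a_2)-\tfrac3{16}a_1a_2\big\}.
\]
For either sign, $\Lambda(t)=(t-1/2)^2/4$. By (\ref{quad}), these tables come from a population with prevalence $1/2$, independent exposures and no additive interaction. For $P_0$ and $\bar P_1=(P_1^++P_1^-)/2$, we get $\Lambda(t)=-(t-1/4)/4$. These tables come from an alternative with prevalence $1/4$ and independent exposures.

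Choose the sign independently and uniformly in each stratum. With one case per stratum, the resulting mixture of null laws is exactly the law of the data under the alternative. This proves (a), and replacing $D$ by $1-D$ gives the symmetric statement.

For (b), keep $P_0$ and $P_1^+$ fixed and let $\pi\to0$. Then $\mu/\pi\to P_1^+/P_0$, whose interaction contrast is $13/17+13/17-7/3-1/5\ne0$. So the same tables satisfy $H_0$ at prevalence $1/2$ and violate it at small prevalence. $\square$

\paragraph{Proof of Theorem 2.}
Condition on the cell of every subject. The statistics $K_B$ are then independent, and the two groups in a full cell are independent and identically distributed. Since $\|\xi_j\|=1$ and $k_j\ge0$, we have $\|Z_{il}\|\le2$. Hence $\sum_r\|Y_r\|\le(\sum_i|\gamma_i|)^2\le q$ and $|K_B|\le2q^2$.

Fix a full cell, and write $\E_B$ for expectation over subjects drawn from $P^*$ within it. Put $y_r=\E_BY_r(t)$ and
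\[
Q_t(z)=(1-z)^2y_0+z(1-z)y_1+z^2y_2 .
\]
With primes denoting derivatives in $z$,
\begin{equation}\label{disc}
\E_BK_B(t)=\|y_1\|^2-4\langle y_0,y_2\rangle=\|Q_t'(z)\|^2-2\langle Q_t(z),Q_t''\rangle\quad\text{for every }z .
\end{equation}
Indeed, the last expression has derivative zero and equals the middle one at $z=0$.

Define $\nu_t(x)=\E^*\{\omega_t(D)|x\}\in[0,1]$. For two independent subjects, define
\[
\Phi_z(x,y)=\E^*\{Z_{12}\,\omega_z(D_1)\omega_z(D_2)|X_1=x,X_2=y\}.
\]
Then
\begin{equation}\label{Q}
Q_t(z)=-\E_B\Big\{\sum_{i<l}\gamma_i\gamma_l\,\Phi_z(X_i,X_l)\prod_{p\ne i,l}\nu_t(X_p)\Big\}.
\end{equation}
Weighting by $\omega_\pi$ restores the population law, in the sense that $\E^*\{\omega_\pi(D)f|x\}=\nu_\pi(x)\E(f|x)$. G-E independence therefore gives
\begin{align}
\Phi_\pi(x,y)&=\nu_\pi(x)\nu_\pi(y)\,\{m_1(x)-m_1(y)\}\otimes\{m_2(x)-m_2(y)\},\label{phi0}\\
\Phi'_\pi(x,y)&=\nu_\pi(y)G(x,y)+\nu_\pi(x)G(y,x),\label{phi1}
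\end{align}
where $G(x,y)=\E^*[(2D-1)\{\xi_1-m_1(y)\}\otimes\{\xi_2-m_2(y)\}|X=x]$. The conditional mean of $V$ is $\{1-\pi(x)\}\Gamma(x)$ in cases and $-\pi(x)\Gamma(x)$ in controls. Thus
\begin{equation}\label{Gxx}
G(x,x)=\big[e(x)\{1-\pi(x)\}+\{1-e(x)\}\pi(x)\big]\,\Gamma(x).
\end{equation}

(a) Take $t=z=\pi$. Since $\sum_i\gamma_i=0$, equations (\ref{Q})--(\ref{phi1}) yield
\begin{align*}
Q_\pi(\pi)&=\E_B\Big[\prod_p\nu_\pi(X_p)\,\Big\{\sum_i\gamma_im_1(X_i)\Big\}\otimes\Big\{\sum_i\gamma_im_2(X_i)\Big\}\Big],\\
Q_\pi'(\pi)&=-\E_B\Big[\sum_i\gamma_i\prod_{p\ne i}\nu_\pi(X_p)\sum_{l\ne i}\gamma_lG(X_i,X_l)\Big].
\end{align*}
By (\ref{eps}), $\|Q_\pi(\pi)\|\le\varepsilon^2$. Under $H_0$, (\ref{Gxx}) vanishes, so the term $l=i$ may be added to the innermost sum. Expanding $G$ and applying (\ref{eps}) to $m_1$, $m_2$ and $m_1\otimes m_2$ bounds the norm of that sum by $3\varepsilon$. Hence $\|Q_\pi'(\pi)\|\le3\sqrt q\,\varepsilon$.

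As $\|Q_\pi''\|\le2q$, (\ref{disc}) gives $\E_BK_B(\pi)\le13q\varepsilon^2$. The minimum in (\ref{test}) is at most $\sum_BK_B(\pi)$. Hoeffding's inequality for $N$ independent terms in $[-2q^2,2q^2]$ proves (a).

(b) Below, $c$ and $C$ denote positive constants depending only on $s,d,L,\eta,\alpha,\delta$. Theorem 1(b) implies $\|\Gamma\|\le2$. By enlarging the constant in the theorem, we may therefore assume that $n$ is large.

\emph{Step 1: the mean at an arbitrary $t$.} By (S2), $\nu_t\ge\eta$ for all $t\in[0,1]$. Expanding $Z_{12}$ shows that each coefficient in $z$ of $\Phi_z(x,y)/\{\nu_t(x)\nu_t(y)\}$ is a sum of a bounded number of scalar or tensor products of a function of $x$ and a function of $y$. Both factors lie in $\HH(s,C)$, uniformly in $t$. By (\ref{eps}), summing such a coefficient against $\gamma_i\gamma_l$ over \emph{all} $i,l$ gives $O(h^{2s})$. Since $\Phi_z$ is symmetric, the coefficients of (\ref{Q}) are within $Ch^{2s}$ of those of
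\[
\bar Q_t(z)=\tfrac12\,\E_B\Big\{\prod_p\nu_t(X_p)\sum_i\gamma_i^2\,\frac{\Phi_z(X_i,X_i)}{\nu_t(X_i)^2}\Big\}.
\]
By (\ref{phi0}), $\bar Q_t(\pi)=0$ for every $t$. By (\ref{phi1}) and (\ref{Gxx}), $\bar Q_t'(\pi)$ is the integral of $\Gamma$ against a nonnegative measure on $B$ of mass at least $\eta^{q+2}$.

Let $o_B=\sup_{x,y\in B}\|\Gamma(x)-\Gamma(y)\|$. Every weighted average of $\Gamma$ over $B$ has squared norm at least
\[
g_B=\max\big\{0,\ \tfrac12\sup_{x\in B}\|\Gamma(x)\|^2-o_B^2\big\}\le2 .
\]
So (\ref{disc}), evaluated at $z=\pi$, gives
\begin{equation}\label{mean}
\E_BK_B(t)\ge\eta^{2q+4}g_B-Ch^{2s}\qquad\text{for all }t\in[0,1].
\end{equation}

\emph{Step 2: summing over cells.} We use a polynomial approximation argument similar to one in \cite{aps}. By (S1), (S2) and (\ref{Gamma}), $\Gamma\in\HH(s,C)$. Fix an integer $J\le1/h$. Enclose each cell $B$ in a cube $B^+\subset[0,1]^d$ made of $J^d$ cells. Almost every point lies in at most $(2J)^d$ of these cubes.

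On $B^+$, $\Gamma$ is uniformly within $C(Jh)^s$ of a polynomial $f$ of degree at most $\ell$. Equivalence of norms on polynomials, applied to each Hilbert coordinate, gives $\sup_{B^+}\|\nabla f\|^2\le C(Jh)^{-2-d}\int_{B^+}\|f\|^2$. Therefore
\[
o_B^2\le CJ^{-2}(Jh)^{-d}\int_{B^+}\|\Gamma\|^2+C(Jh)^{2s},
\]
and summing gives $h^d\sum_Bo_B^2\le CJ^{-2}\|\Gamma\|_2^2+C(Jh)^{2s}$, with $C$ independent of $J$. Choose $J$ so that $CJ^{-2}\le1/4$. Then
\begin{equation}\label{sumg}
h^d\sum_Bg_B\ge\tfrac14\|\Gamma\|_2^2-Ch^{2s}.
\end{equation}

\emph{Step 3: concentration.} Each $K_B$ has degree at most $2q-4$ and coefficients bounded by $C$. Bounding the conditional variance of each coefficient of the sum gives
\[
\E^*\sup_{0\le t\le1}\Big|\sum_{B\text{ full}}\{K_B(t)-\E_BK_B(t)\}\Big|\le C\sqrt n .
\]
Each cell has probability at least $\eta/n$, so it is full with probability at least $c$. Moving one subject changes $\sum_{B\text{ full}}g_B$ by at most $4$. By the Efron--Stein inequality, this sum has variance at most $Cn$.

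Combine these bounds with (\ref{mean}), (\ref{sumg}) and $2^{-d}n\le h^{-d}\le n$. By the Markov and Chebyshev inequalities, with probability at least $1-\delta$,
\[
\min_t\sum_{B\text{ full}}K_B(t)\ge cn\|\Gamma\|_2^2-C(\sqrt n+nh^{2s}).
\]
The threshold in (\ref{test}) is also at most $C(\sqrt n+nh^{2s})$, which proves (b). $\square$

\paragraph{Proof of Theorem 3.}
(a) Let $\Lambda(t)$ now be the cross-covariance of $\xi_1$ and $\xi_2$ under $P_t$. The argument for (\ref{quad}) gives $\Lambda(t)=(t-\pi)\Gamma-(t-\pi)^2M$. Define
\[
\rho=\min_{t\in\Pi}\{\|\Lambda(t)\|+\|\Lambda'(t)\|\},
\]
and let $\widehat\rho$ be its plug-in estimate. The quantity $\rho$ is a Lipschitz function of the case and control means of $\xi_1$, $\xi_2$ and $\xi_1\otimes\xi_2$, with an absolute Lipschitz constant. Each sample mean has mean squared error at most $1/n$. So $\E|\widehat\rho-\rho|\le c_0n^{-1/2}$ for an absolute constant $c_0$.

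Reject if $\widehat\rho>c_0/(\alpha\sqrt n)$. Under $H_0$ we have $\rho=0$, so the level is at most $\alpha$ by Markov's inequality. Likewise, the power is at least $1-\delta$ if $\rho>c_0(\alpha^{-1}+\delta^{-1})n^{-1/2}$.

For every $t$,
\[
\Lambda'(t)=\Gamma-2(t-\pi)M,\qquad \|\Gamma\|^2=\|\Lambda'(t)\|^2+4\langle\Lambda(t),M\rangle .
\]
At the minimizing $t$, these identities give
\[
\inf_\lambda\|\Gamma-\lambda M\|\le\rho,\qquad \|\Gamma\|\le\rho+2\min\big\{w\|M\|,\ (\rho\|M\|)^{1/2}\big\}.
\]
For large $C$, either hypothesis in (a) thus implies the required bound on $\rho$.

(b) Code the exposures as $\pm1$, and let $\pi$ be the midpoint of $\Pi$. For $0<b\le1/4$ and $0\le r\le1/8$, define the control and case laws by
\begin{equation}\label{fam}
P_t(a_1,a_2)=\tfrac14\{1+(t-\pi)(ba_1+ba_2+ra_1a_2)\},\qquad t=0,1 .
\end{equation}
The population law $P_\pi$ is uniform, and the covariance of the exposures under $P_t$ is $(t-\pi)r-(t-\pi)^2b^2$. Thus $\|\Gamma\|=r/2$ and $\|M\|=b^2/2$. Choose $b$ to give the prescribed $\|M\|$.

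Suppose we subtract $\kappa a_1a_2/4$ from both tables, and all entries remain at least $1/16$. The Kullback--Leibler divergence per subject is at most the $\chi^2$ divergence, which is at most $4\kappa^2$. By Pinsker's inequality, the two laws of the whole sample are within $2\sqrt n\,\kappa$ in total variation. We apply this twice.

First take $\kappa=r=\delta/(8\sqrt n)$. The modified tables satisfy $H_0$ at prevalence $\pi$, and the distance is at most $\delta$.

Second, take
\[
r=\min\big(wb^2/2,\ \sqrt{2\delta}\,b\,n^{-1/4}\big),\qquad\kappa=\frac{r^2}{4b^2},\qquad\pi'=\pi+\frac r{2b^2}.
\]
Then $\pi'-\pi\le w/4$, so $\pi'\in\Pi\cap(0,1)$. Also $\kappa\le r\le1/32$, so the entries remain at least $1/16$. The covariance polynomial of the modified tables is
\[
(t-\pi)r-(t-\pi)^2b^2-\kappa=-b^2(t-\pi')^2 .
\]
By (\ref{quad}), they satisfy independence and $H_0$ at prevalence $\pi'$. Again $2\sqrt n\,\kappa\le\delta$.

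Against both alternatives, a level-$\alpha$ test has power at most $\alpha+\delta$. The one with the larger $r$ has $\|\Gamma\|\ge cr_n$.

(c) For the rate $n^{-1/4}$, use (b) with $\Pi=[0,1]$ and $b=1/4$, and append an independent uniform $X$.

For the other rate we use the random-sign method of Ingster \cite{ingster}. Let $X$ be uniform in cases and controls, and take cells of side $h=1/\lceil n^{2/(4s+d)}\rceil$ with lower corners $x_B$. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)^d$. Given $X=x$, use (\ref{fam}) with $\pi=1/2$, $b=0$ and $r$ replaced by
\[
r_\sigma(x)=c_1h^s\sum_B\sigma_B\,\zeta\{(x-x_B)/h\},\qquad\sigma_B=\pm1 .
\]
For small $c_1$, (S1) and (S2) hold, and $\|\Gamma\|_2=c_1h^s\|\zeta\|_2/2$.

Average the likelihood ratio against the null $r=0$ over independent uniform signs. Its second moment under the null is
\begin{align*}
\E_{\sigma,\sigma'}\Big(1+\tfrac14\int r_\sigma r_{\sigma'}\Big)^{2n}
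&\le\E_{\sigma,\sigma'}\exp\Big(\tfrac12nc_1^2\|\zeta\|_2^2h^{2s+d}\sum_B\sigma_B\sigma_B'\Big)\\
&\le\exp\big(\tfrac18c_1^4\|\zeta\|_2^4\,n^2h^{4s+d}\big).
\end{align*}
Since $n^2h^{4s+d}\le1$, this is at most $1+\delta^2$ for small $c_1$. The mixture is then within $\delta$ of the null in total variation. Hence any level-$\alpha$ test has power at most $\alpha+\delta$ against at least one sign pattern. $\square$

\end{document}
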